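# Linear bilevel problems: Sharp bounds for the number of local minima in the generic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Still, a generic linear bilevel problem with $n$ leader and $m$ follower variables has finitely many local minimizers, and its feasible set consists of finitely many $n$-dimensional faces. We study how large these two numbers can be. With $k>m$ lower level constraints both are at most
$$\Phi(k,m)=\binom{\lfloor (k+m)/2\rfloor}{m}+\binom{\lfloor (k+m-1)/2\rfloor}{m}.$$
Suppose that $k+n$ upper level constraints are allowed. If $n\ge\min\{m,k-m\}$, we show that both numbers equal $\Phi(k,m)$ on a non-empty open set of problems. For arbitrary fixed $n,m$ both maxima have order $k^r$, where $r=\min\{m,\lfloor (n+m)/2\rfloor\}$. Without upper level constraints, the maximal number of local minimizers keeps this order if $n>m$ or $n+m$ is odd, and it is asymptotic to $\Phi(k,m)$ if $n\ge 3m+1$. In the remaining dimensions we determine it up to a factor $O(k)$.

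**Key words:** linear bilevel programming, genericity results, local minimizers, upper bound theorem

**Mathematics Subject Classification:** 90C26, 90C31, 52B05

## 1 Introduction

We study the local minimizers of the problem

$$\text{(LBL)}:\quad \min_{x,y}\ a^1x+b^1y\quad\text{s.t.}\quad A^1x+B^1y\le c^1\ \text{ and $y$ solves}$$
$$Q(x):\quad \min_y\ by\quad\text{s.t.}\quad A^2x+B^2y\le c^2 .$$

The leader chooses $x\in\mathbb R^n$ and the follower chooses $y\in\mathbb R^m$, with $n,m\ge1$. There are $k_1\ge0$ upper level and $k\ge 1$ lower level constraints. A term $a^2x$ in the follower's objective would have no effect and is left out. Transposition signs are suppressed.

Still [14, Theorem 3] described such problems for generic data. The feasible set is a union $f_1\cup\dots\cup f_l$ of non-degenerate $n$-dimensional faces of the constraint polyhedron, and the local minimizers $z_1,\dots,z_q$ are non-degenerate vertices with distinct values. He based a local method for the case $k_1=0$ on this description. His theorem gives no information on $l$ and $q$. These numbers measure how non-convex a generic problem can be: $l$ counts its convex pieces, and $q$ counts the points at which a local method may stop.

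Later genericity theorems, such as [3] and [8], treat nonlinear data and are also qualitative. The complexity of finding one local minimizer is studied in [13]. The following quantitative results are closest to ours.

- Enumerating the follower's bases gives $q\le l\le\binom km\le 2^k$. Such counts underlie the algorithms for small lower level problems, from [10] to the recent paper [4].
- In parametric linear programming the number of critical regions is commonly bounded by the number of vertices of the dual polyhedron, see e.g. [2]. With McMullen's upper bound theorem [11] this gives $l\le\Phi(k,m)$. We claim no novelty for this inequality.
- For $n=1$ the number $l$ counts edges of a planar shadow of a polyhedron. Exponential examples are due to Murty [12], and the maximal order in fixed dimension was found by Amenta and Ziegler [1]. Products of their examples give the order of $l$ for other fixed $n$. They give neither exact values nor information on $q$.
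- Separable test problems with exponentially many local minimizers were constructed by Calamai and Vicente [5].

Our purpose is to give Still's theorem a sharp quantitative form. The main result is that, for $k>m$, $n\ge\min\{m,k-m\}$ and $k_1\ge k+n$, the generic maximum of both $q$ and $l$ is *exactly* $\Phi(k,m)$. Thus $m$ leader variables suffice to make every vertex of an extremal dual polytope of dimension $k-m$ produce its own local minimizer, however large $k$ is. For large $k$, fewer than $m$ leader variables do not suffice, and in that range we determine the order of growth. To our knowledge neither the exact maxima nor the order of $q$ were known.

Section 2 provides a test for local minimizers that survives perturbation of the data. Section 3 contains the extremal constructions and the main theorem. Section 4 shows how much of the result remains true without upper level constraints.

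## 2 Preliminary results

Put $N=n+m$, $z=(x,y)$ and $d=(a^1,b^1)$. We collect all constraints in one system $Cz\le c$, where $C=[A\ B]$ has rows $C_j=(A_j,B_j)$. The upper and lower level rows are indexed by $J^1$ and $J^2$. An index set used as a subscript selects rows, and $[k]=\{1,\dots,k\}$. We write

| | |
|---|---|
| $M_{\rm sem}=\{z\mid Cz\le c\}$ | semi-feasible set |
| $M=\{(x,y)\in M_{\rm sem}\mid y\text{ solves }Q(x)\}$ | feasible set |
| $I(z)=\{j\mid C_jz=c_j\}$ | active set |
| $f(L)=\{z\in M_{\rm sem}\mid L\subset I(z)\}$ | face defined by $L$ |

By linear programming duality, a point $z\in M_{\rm sem}$ lies in $M$ if and only if
$$-b\in\operatorname{cone}\{B_j\mid j\in I(z)\cap J^2\}.\tag{1}$$
We call $L\subset J^2$ a *positive basis* if $|L|=m$, the matrix $B_L$ is regular, and $uB_L=-b$ with $u>0$.

The problems of size $p=(n,m,k_1,k)$ form a Euclidean space $\mathscr P_p$. A subset is *generic* if it is open and its complement has measure zero. A face is *non-degenerate* if the number of constraints active on all of it equals its codimension. The result to be sharpened reads as follows.

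**Theorem 1** (Still [14, Theorem 3]). *There is a generic set $\mathscr V_p\subset\mathscr P_p$ whose members have these properties.*

(a) *Every face of $M_{\rm sem}$ is non-degenerate.*

(b) *For $x$ in the projection of $M_{\rm sem}$, a solution of $Q(x)$ is unique and is a vertex.*

(c) *The local minimizers $z_1,\dots,z_q$ are locally unique, are vertices of $M_{\rm sem}$, and have distinct values.*

(d) *$M$ is a union of $n$-dimensional faces $f_1,\dots,f_l$ of $M_{\rm sem}$.*

Our proofs use an explicit generic set instead. Let $\mathscr W_p$ consist of the problems for which all square submatrices of
$$[\,C\ \ c\,],\qquad \begin{pmatrix}C\\ d\end{pmatrix},\qquad \begin{pmatrix}B^2\\ b\end{pmatrix}\tag{2}$$
are regular. Each minor is a non-zero polynomial in the data, so $\mathscr W_p$ is generic. For $P\in\mathscr W_p$ let $q(P)$ be the number of local minimizers, and let $l(P)$ be the number of $n$-dimensional faces of $M_{\rm sem}$ contained in $M$.

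We often use the following identity. If $I=I(z)$ and $-d=\lambda C_I$, then
$$dz'-dz=\sum_{j\in I}\lambda_j\,(c_j-C_jz')\qquad\text{for all }z'.\tag{3}$$
So the multipliers $\lambda_j$ are the coefficients of the leader's objective when it is written in terms of the active slacks.

**Lemma 1.** *Let $P\in\mathscr W_p$.*

(a) *$M$ is the union of the sets $f(L)$ over all positive bases $L$. Each non-empty one contains a point $z_L$ with $I(z_L)=L$. The number of positive bases with $f(L)\neq\emptyset$ is $l(P)$.*

(b) *If $L$ is a positive basis, then $f(L)$ contains at most one local minimizer $z$. For such a point, $I=I(z)$ has $N$ elements, and $\lambda=-dC_I^{-1}$ satisfies $\lambda_j>0$ for $j\in I\setminus L$.*

*In particular $q(P)\le l(P)$.*

*Proof.* At most $N$ constraints are active at any point $z$. Otherwise a square submatrix of $[C\ c]$ would annihilate $(z,-1)$. Hence the active rows $C_j$ are linearly independent.

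(a) By Carathéodory's theorem, (1) means that $-b$ is a positive combination of independent active rows of $B^2$. By (2), fewer than $m$ rows do not suffice. So (1) holds exactly when $I(z)$ contains a positive basis.

Let $z\in f(L)$. Solve $C_L\zeta=0$ and $C_j\zeta=-1$ for $j\in I(z)\setminus L$. For small $\varepsilon>0$ the point $z_L=z+\varepsilon\zeta$ lies in $M_{\rm sem}$ and has active set $L$. Thus the non-empty sets $f(L)$ are distinct faces of dimension $n$. Any $n$-dimensional face contained in $M$ has a relative interior point in some $f(L)$, and therefore equals it.

(b) A local minimizer $z\in f(L)$ minimizes $d$ on the convex set $f(L)$. Hence $-d=\lambda C_I$ with $\lambda_j\ge0$ for $j\in I\setminus L$. By (2), at least $N$ multipliers are non-zero. So $|I|=N$ and no multiplier vanishes. By (3), $z$ is the only minimizer of $d$ on $f(L)$. □

We want to determine
$$q^*(p)=\max_{P\in\mathscr W_p}q(P),\qquad l^*(p)=\max_{P\in\mathscr W_p}l(P).$$
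Our examples have structured data, so we need minimizers that persist under perturbation.

**Definition.** Let $P\in\mathscr P_p$ be arbitrary. Let $z\in M_{\rm sem}$, $I=I(z)$ and $I^2=I\cap J^2$. Suppose that $|I|=N$ and that $C_I$ is regular, and put $\lambda=-dC_I^{-1}$.

- The point $z$ is *stable* if $I^2$ contains a positive basis and, for each $i\in I$ with $\lambda_i\le0$, there is $\eta\in\mathbb R^m$ with
$$b\eta<0,\qquad B_j\eta<0\quad\text{for all } j\in I^2\setminus\{i\}.\tag{4}$$
- The point $z$ is *simple* if $I^2$ is itself a positive basis and $\lambda_j>0$ for all $j\in I\cap J^1$.

Let $\sigma(p)$ be the largest number of simple points of a problem in $\mathscr P_p$.

**Lemma 2.**

(a) *Simple points are stable, and stable points are strict local minimizers.*

(b) *Every problem sufficiently close to $P$ has at least as many stable points as $P$.*

(c) *If $P\in\mathscr W_p$, then every local minimizer of $P$ is stable.*

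*Proof.* (a) Let $z$ be simple, with $L=I^2$ and $uB_L=-b$. If $\lambda_i\le 0$, then $i\in L$. Solve $B_i\eta=1$ and $B_j\eta=-\varepsilon$ for $j\in L\setminus\{i\}$. Then $b\eta=-u_i+\varepsilon\sum_{j\ne i}u_j<0$ for small $\varepsilon>0$, which gives (4).

Now let $z$ be stable. It is feasible by (1). Let $z'\in M$ be so close to $z$ that $I(z')\subset I$. If $\lambda_i\le0$, then $i\in I(z')$, since otherwise (4) would contradict (1) at $z'$. So all terms in (3) are non-negative. They all vanish only if $C_Iz'=c_I$, that is, $z'=z$.

(b) The point $C_I^{-1}c_I$ and the multipliers depend continuously on the data. Inactive constraints stay inactive, positive bases stay positive bases, and positive $\lambda_i$ stay positive. For the other indices $i$, the same $\eta$ still satisfies (4).

(c) By Lemma 1 only (4) needs proof. Let $\lambda_i\le0$. By Lemma 1(b), $i$ belongs to every positive basis contained in $I^2$. Hence $-b\notin\operatorname{cone}\{B_j\mid j\in I^2\setminus\{i\}\}$. Farkas' lemma gives $\eta$ with $b\eta<0$ and $B_j\eta\le0$ for these $j$. Since $\eta\neq0$, fewer than $m$ of these rows satisfy $B_j\eta=0$, and they are independent. A small change of $\eta$ therefore makes all inequalities strict. □

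**Lemma 3.**

(a) *$q^*(p)$ is the largest number of stable points of a problem in $\mathscr P_p$. In particular $\sigma(p)\le q^*(p)\le l^*(p)$.*

(b) *Each of $q^*(p)$ and $l^*(p)$ is attained on a non-empty open set.*

(c) *$\sigma$ and $q^*$ are non-decreasing in $k_1$ and $k$, and $l^*$ does not depend on $k_1$.*

*Proof.* Part (a) and the assertion on $q^*$ in (b) follow from Lemma 2, because $\mathscr W_p$ is open and dense. Adding the constraint $0z\le1$ at either level preserves stable and simple points. This gives the monotonicity.

Consider the property that $L$ is a positive basis and that some $(x,y)\in M_{\rm sem}$ has active set exactly $L$. It is open in the data: keep $x$ and put $y=B_L^{-1}(c_L-A_Lx)$. It also survives deleting an upper level constraint or adding $0z\le1$. With Lemma 1(a) this proves the assertions on $l^*$. □

By (b), the maxima do not change when $\mathscr W_p$ is intersected with any other generic set. In particular they are attained by problems with all the properties in Theorem 1.

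The last preliminary is McMullen's theorem. Unbounded polyhedra were studied in detail by Klee [9]; a short reduction is enough here.

**Lemma 4.** *A full-dimensional polyhedron in $\mathbb R^D$, $D\ge 1$, given by $k>D$ inequalities has at most*
$$\Phi(k,k-D)=\binom{k-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{k-\lceil (D+1)/2\rceil}{\lfloor (D-1)/2\rfloor}\tag{5}$$
*vertices.*

*Proof.* For polytopes this is the dual form of the upper bound theorem [11], since (5) is non-decreasing in $k$. Let $\{w\mid Gw\le g\}$ be a full-dimensional polyhedron with at least two vertices. Then $G$ has rank $D$. Also $g$ is not in the range of $G$, since the polyhedron is not a translated cone. So the cone $\{(w,t)\mid Gw\le tg\}$ is pointed and has dimension $D+1$. It has a cross-section that is a $D$-polytope with at most $k$ facets. Distinct vertices $w$ give distinct extreme rays through $(w,1)$, and hence distinct vertices of this polytope. □

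## 3 Sharp genericity results for LBL

We first construct a follower with as many positive bases as Lemma 4 permits. Call a set $\{j_1<\dots<j_m\}\subset[k]$ *alternating* if all differences $j_{i+1}-j_i$ are odd. Put
$$\theta_j=(-1)^jj,\qquad B_j=-(\theta_j,\theta_j^3,\dots,\theta_j^{2m-3},1),\qquad b=(0,\dots,0,1).\tag{6}$$
For $m=1$ this means $B_j=-1$ and $b=1$. The sign pattern is that of a Gale diagram of a cyclic polytope. The particular realization is chosen so that all entries are powers of $\theta_j$ of degree less than $2m$.

**Lemma 5.** *There are exactly $\Phi(k,m)$ alternating $m$-subsets of $[k]$. Each of them is a positive basis for the data (6).*

*Proof.* The count is classical (Terquem's problem). If $j_1$ is odd, then $j_i\mapsto(j_i+i)/2$ gives a bijection onto the $m$-subsets of $[\lfloor(k+m)/2\rfloor]$. If $j_1$ is even, then $j_i\mapsto(j_i+i-1)/2$ gives a bijection onto the $m$-subsets of $[\lfloor(k+m-1)/2\rfloor]$.

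Let $L$ be alternating, and put $\omega_j=\prod_{i\in L\setminus\{j\}}(j^2-i^2)^{-1}$ for $j\in L$. These are the weights of the divided difference at the nodes $j^2$. So
$$\sum_{j\in L}\omega_j\,j^{2i}=0\qquad(0\le i\le m-2).$$
Both $\omega_j$ and $\theta_j$ alternate in sign along $L$. Hence the numbers $\omega_j/\theta_j$ have a common sign, and we can scale them to numbers $u_j>0$ with sum $1$. Then $\sum_{j\in L} u_j\theta_j^{2i+1}=0$ for $0\le i\le m-2$, so $uB_L=-b$.

If $B_Ly=0$, multiplication by $u$ gives $y_m=0$. The polynomial $\sum_{i<m}y_it^{i-1}$ then vanishes at the $m$ points $j^2$, $j\in L$. Thus $y=0$, and $B_L$ is regular. □

To give each of these bases a minimizer, we use polynomials with paired roots, as in Gale's treatment of cyclic polytopes [6]. For a set $E$ of $m$ integers let
$$h_E(\theta)=\prod_{a\in E}(\theta-a)(\theta-a-\tfrac12).$$
This polynomial is positive at all points of $\frac12\mathbb Z$ other than its $2m$ roots, and
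$$h_E'(a)<0<h_E'(a+\tfrac12)\qquad(a\in E).\tag{7}$$
A monic polynomial $h$ of degree $2m$ is determined by its values at these roots. Let $\langle h\rangle$ denote its coefficient of $\theta^{2m-1}$. Lagrange interpolation of $h-h_E$ gives
$$\langle h\rangle-\langle h_E\rangle=\sum_{a\in E}\left(\frac{h(a)}{h_E'(a)}+\frac{h(a+\frac12)}{h_E'(a+\frac12)}\right).\tag{8}$$

**Lemma 6.** *Let $k>m$. Then $\sigma(n,m,k,k)\ge\Phi(k,m)$ for $n=m$ and for $n=k-m$.*

*Proof.* *Case $n=m$.* Identify $z=(x,y)$ with the monic polynomial
$$h(\theta)=\theta^{2m}+x_m\theta^{2m-1}+\sum_{i=1}^{m-1}\left(x_i\theta^{2i}+y_i\theta^{2i-1}\right)+y_m .\tag{9}$$
Consider the problem
$$\min_{x,y}\ x_m\quad\text{s.t.}\quad h(\theta_j+\tfrac12)\ge0\ \ (j\in[k])\ \text{ and $y$ solves}$$
$$\min_y\ y_m\quad\text{s.t.}\quad h(\theta_j)\ge0\ \ (j\in[k]).$$
All constraints are affine in $z$, and the follower's data are those in (6).

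Let $L$ be an alternating $m$-set and $E=\{\theta_j\mid j\in L\}$. The point $h=h_E$ satisfies all constraints. At each level exactly the constraints with $j\in L$ are active. Their $2m$ slacks determine $h$, so the active matrix is regular. The active lower level constraints form a positive basis by Lemma 5.

The leader's objective is $x_m=\langle h\rangle$. Comparing (3) and (8), we see that the active upper level constraints have the multipliers $1/h_E'(\theta_j+\frac12)$. These are positive by (7). Hence $h_E$ is a simple point. Different sets $L$ give different points.

*Case $n=k-m$.* Take $B^2$ and $b$ from (6), and choose $A^2$ so that $G=[A^2\ B^2]$ is a regular $k\times k$ matrix. Impose $G_jz\le0$ at the lower level and $-G_jz\le1$ at the upper level, for $j\in[k]$. Put $d=\sum_jG_j$.

For an alternating $m$-set $L$, define $z$ by $G_jz=0$ for $j\in L$ and $G_jz=-1$ otherwise. Exactly $k=N$ independent constraints are active. The active lower level set is $L$, and each active upper level constraint has multiplier $1$. So $z$ is simple. □

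The next lemma changes the dimensions. Part (b) adapts the zigzag idea of deformed products [1] to local minimizers: the follower is made to sweep a former leader variable back and forth over its range.

**Lemma 7.** *Let $p=(n,m,k_1,k)$ and let $s\ge2$ be an integer.*

(a) *$\sigma(n+1,m,k_1+1,k)\ge\sigma(p)$ and $\sigma(n,m+1,k_1,k+1)\ge\sigma(p)$.*

(b) *$\sigma(n,m+2,k_1,k+s)\ge(s-1)\,\sigma(p)$.*

*Proof.* Start from a problem with $\sigma(p)$ simple points.

(a) Give one player a new variable $t$ and the constraint $t\ge0$, and add $t$ to that player's objective. If $z$ is simple, so is $(z,0)$.

(b) After scaling $x_1$, we may assume that $|x_1|<\frac12$ at all simple points. Rename $x_1$ as $w$ and transfer it to the follower. Introduce a new leader variable $\xi$ and a new follower variable $v$. Keep the old constraints and the leader's objective. Add the lower level constraints
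$$\gamma_j(\xi,w):=2j\xi-j^2+(-1)^jw\le v\qquad(j\in[s]),$$
and let the follower minimize $v+\varepsilon\,by$, where $\varepsilon>0$ is small.

Let $z$ be an old simple point with active set $I$, basis $L$ and $uB_L=-b$. For $j\in[s-1]$ extend it by
$$\xi=j+\tfrac12+(-1)^jw,\qquad v=\gamma_j(\xi,w)=\gamma_{j+1}(\xi,w).$$
We have $j<\xi<j+1$ and $\gamma_i=\xi^2-(\xi-i)^2+(-1)^iw$. Each of $j$ and $j+1$ is the unique integer of its parity nearest to $\xi$. So all other new constraints hold strictly.

The old rows do not involve $(\xi,v)$, and the two new active rows have the independent $(\xi,v)$-parts $(2j,-1)$ and $(2j+2,-1)$. Hence the active matrix is regular. The leader's multipliers are unchanged on $I$ and are zero on the two new rows.

In the follower's variables $(y,w,v)$ the active lower level rows are
$$(B_i,A_{i1},0)\ \ (i\in L),\qquad(0,1,-1),\qquad(0,-1,-1).$$
They are independent. Put $\alpha=\sum_{i\in L}u_iA_{i1}$. The combination of these rows with the weights $\varepsilon u_i$, $(1-\varepsilon\alpha)/2$ and $(1+\varepsilon\alpha)/2$ equals $-(\varepsilon b,0,1)$. For small $\varepsilon$ the weights are positive at all of the finitely many points $z$. So each old simple point yields $s-1$ new ones. □

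We can now state the main result.

**Theorem 2.** *Let $p=(n,m,k_1,k)$ with $k>m$. Put $\nu=\min\{m,k-m\}$ and $r=\min\{m,\lfloor N/2\rfloor\}$.*

(a) *Every problem $P$ in the generic set $\mathscr W_p$ satisfies*
$$q(P)\le l(P)\le\Phi(k,m).$$
*If $k>N$, then also $l(P)\le\Phi(N,m)\,\Phi(k,k-N)$.*

(b) *If $n\ge\nu$, then $l^*(p)=\Phi(k,m)$. If in addition $k_1\ge k+n-\nu$, then*
$$q^*(p)=\Phi(k,m).$$

(c) *If $k\ge2N$, then*
$$\left(\frac{k}{3r}\right)^{r}\le l^*(p)\le\left(\frac{22k}{r}\right)^{r}.$$
*If in addition $k_1\ge k+n$, the same bounds hold for $q^*(p)$.*

(d) *If $k_1$ is sufficiently large in terms of $n,m,k$, then $q^*(p)=l^*(p)$, and some problem in $\mathscr W_p$ has a feasible set with $l^*(p)$ connected components.*

*The maxima $q^*(p)$ and $l^*(p)$ are attained on non-empty open sets, so no other choice of generic set can lower them.*

*Proof.* The last sentence is Lemma 3(b).

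(a) We may assume that $l(P)>0$. The polyhedron
$$U=\{u\in\mathbb R^k\mid u\ge0,\ uB^2=-b\}$$
is given by $k$ inequalities in an affine space of dimension $k-m$. Distinct positive bases give distinct vertices of $U$. Raising the zero coordinates of such a vertex slightly, and adjusting the basic ones, gives a strictly positive point of $U$. So $\dim U=k-m$. By Lemma 4 there are at most $\Phi(k,m)$ positive bases, and Lemma 1 gives the first bound.

Let $k>N$. The polyhedron $M_2=\{z\mid C_{J^2}z\le c_{J^2}\}$ is non-empty and contains no line. It is full-dimensional, because active rows are independent. By Lemma 4 it has at most $\Phi(k,k-N)$ vertices. If $L$ is a positive basis with $f(L)\ne\emptyset$, then $L$ is active on a non-empty face of $M_2$, hence at a vertex. Exactly $N$ lower level rows are active at a vertex. By the previous argument, these rows contain at most $\Phi(N,m)$ positive bases. This gives the second bound.

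(b) Lemma 6 and $n-\nu$ applications of Lemma 7(a) give
$$\sigma(n,m,k+n-\nu,k)\ge\Phi(k,m).\tag{10}$$
Now use (a) and Lemma 3.

(c) We begin with the upper bound. If $n\ge m$, then $r=m$, and Lemma 5 shows that $\Phi(k,m)\le\binom km\le(ek/m)^m$. If $n<m$, then $r=\lfloor N/2\rfloor$. In this case
$$\Phi(N,m)\le\binom Nm\le2^{N-1}\le4^r,$$
and (5) gives $\Phi(k,k-N)\le2\binom kr$. So (a) yields $l^*(p)\le(8ek/r)^r\le(22k/r)^r$.

By Lemma 3, both lower bounds follow once we show
$$\sigma(n,m,k+n,k)\ge\left(\frac k{3r}\right)^r\qquad(k\ge2N).\tag{11}$$
Note that $\Phi(k,m)\ge\binom{\lfloor(k+m)/2\rfloor}{m}\ge(k/(2m))^m$ whenever $k>m$. For $n\ge m$, (11) therefore follows from (10).

Let $n<m$, so that $r=n+\lfloor(m-n)/2\rfloor$. Put $s=\lfloor(k-1)/r\rfloor$. Since $k\ge4r$, we have $s\ge(k-r)/r\ge3k/(4r)\ge3$. Lemma 6 gives $\sigma(n,n,ns,ns)\ge(s/2)^n$. Apply Lemma 7(b) $r-n$ times. If $m-n$ is odd, add one more follower variable by Lemma 7(a). The resulting problem has $m$ follower variables, $ns\le k$ upper level constraints and at most $rs+1\le k$ lower level constraints. Its number of simple points is at least
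$$(s/2)^n(s-1)^{r-n}\ge(s/2)^r\ge\left(\frac{k}{3r}\right)^r .$$
This proves (11).

(d) By Lemma 3(c) there is a problem in $\mathscr W_{(n,m,0,k)}$ with $l^*(p)$ non-empty faces $f(L)$, where $L$ runs over positive bases. Choose points $z_L$ as in Lemma 1(a), and let $Z$ be their convex hull.

If a convex combination of these points lies in $f(L)$, then so does each $z_{L'}$ with positive weight. This forces $L'=L$. Hence $Z\cap f(L)=\{z_L\}$, and $Z$ misses the closed set
$$F=\bigcup_{L\ne L'}f(L)\cap f(L').$$
Adding a small cube to $Z$ gives a polytope $Z'$ that contains $Z$ in its interior and misses $F$. Take its facet inequalities as upper level constraints, repeating some of them to obtain $k_1$ rows.

After a small perturbation of these rows, they still define a polytope that contains $Z$ and misses $F$. We can choose the perturbation, one row at a time, so that the problem lies in $\mathscr W_p$. Indeed, each new minor in (2) is a non-zero linear function of the new row.

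The feasible set now consists of $l^*(p)$ pairwise disjoint non-empty polytopes. Each contains a local minimizer, so $q^*(p)\ge l^*(p)$. □

For example, if $n=m=10$ and $k_1=k=20$, the generic maximum of the number of local minimizers is $4004$, while $\binom{20}{10}=184756$. When only the number of lower level constraints is prescribed, we obtain the following.

**Corollary 1.** *For $k\ge2$ let $q_k$ be the maximum of $q^*(n,m,k_1,k)$ over all $n,m,k_1$. Then*
$$q_k=\max_{1\le m\le k}\Phi(k,m),\qquad \lim_{k\to\infty}q_k^{1/k}=\frac{1+\sqrt5}{2}.$$

*Proof.* For $m\ge k$ there is at most one positive basis, and $\Phi(k,k)=1$. So the first formula follows from Theorem 2(a) and (b).

Let $a_j$ count the alternating sets with largest element $j$. Then $a_j=1+a_{j-1}+a_{j-3}+\cdots$. Hence $a_1=1$, $a_2=2$ and $a_j=a_{j-1}+a_{j-2}$ for $j\ge3$. By Lemma 5, $\sum_{m=1}^k\Phi(k,m)=a_1+\dots+a_k$. Thus $a_k/k\le q_k\le ka_k$, which gives the limit. □

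*Remark 1.* For fixed $n<m$ we have $r\le m-1$, while
$$\Phi(k,m)=\frac{k^m}{2^{m-1}m!}+O(k^{m-1}).\tag{12}$$
So for fixed $m$ and large $k$, the condition $n\ge m$ in Theorem 2(b) is also necessary.

*Remark 2.* Boundedness of $M_{\rm sem}$, which is assumption A2 in [14], costs at most one more constraint. If there is a stable point, then $C$ has rank $N$. Add the constraint $-\sum_jC_jz\le R$ at either level, with $R$ large. All stable points are preserved, and $M_{\rm sem}$ becomes bounded, also for nearby data.

## 4 Problems without upper level constraints

The algorithm in [14] is designed for $k_1=0$. The minimizers constructed above all rely on active upper level constraints. We now show that these constraints can be traded for one extra variable.

Henke, Lefebvre, Schmidt and Thürauf [7] remove coupling constraints, while preserving global solutions, by letting a new follower variable measure their violation. The first construction below is a perturbation-stable version of their device. The second shows that the extra variable may instead belong to the leader.

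**Lemma 8.** *For $p=(n,m,k_1,k)$ we have*
$$q^*(n,m+1,0,k_1+k+1)\ge\sigma(p),\qquad q^*(n+1,m,0,k_1+k+1)\ge\sigma(p).$$

*Proof.* Take a problem with $\sigma(p)$ simple points, and put $C_0=0$ and $c_0=0$. In the variables $(z,t)$, impose the following constraints, all at the lower level:
$$C_jz\le c_j\quad(j\in J^2),\qquad C_jz-t\le c_j\quad(j\in J^1\cup\{0\}).$$
The leader minimizes $dz+Rt$.

Let $z$ be an old simple point with active set $I$, multipliers $\lambda$, basis $L$ and $uB_L=-b$. Put $H=(I\cap J^1)\cup\{0\}$. At $(z,0)$ the active set is $L\cup H$, and its $N+1$ rows are independent. The multipliers on $I$ are unchanged, and
$$\lambda_0=R-\sum_{j\in I\cap J^1}\lambda_j .$$
For large $R$, non-positive multipliers therefore occur only at indices $i\in L$. For each such $i$, fix a vector $\eta$ satisfying (4) in the old problem. It remains to assign the new variable to a player.

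*New follower variable.* Let the follower control $(y,t)$ and minimize $by+\varepsilon t$. The active follower rows are $(B_j,0)$ for $j\in L$ and $(B_j,-1)$ for $j\in H$. The set $L\cup\{0\}$ is a positive basis with weights $(u,\varepsilon)$. Choose $\tau>\max_{j\in H}B_j\eta$. For small $\varepsilon>0$ the vector $(\eta,\tau)$ satisfies (4) in the new problem.

*New leader variable.* Substitute $t=x_{n+1}-K\,by$, where $x_{n+1}$ belongs to the leader, and let the follower minimize $by$. This invertible change of coordinates does not affect the multipliers $\lambda_j$. The active follower rows are $B_j$ for $j\in L$ and $B_j+Kb$ for $j\in H$. The set $L$ is still a positive basis. Since $b\eta<0$, the vector $\eta$ satisfies (4) in the new problem when $K$ is large.

Only finitely many pairs $(z,i)$ occur, so $R$, $\varepsilon$ and $K$ can be chosen for all of them at once. In both cases all points $(z,0)$ are stable, and Lemma 3(a) applies. □

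Lemma 8 turns every upper level constraint into a lower level one. To keep the leading coefficient in (12), we need nearly extremal problems with $k_1=o(k)$.

**Lemma 9.** *For all integers $s>m$,*
$$\sigma(3m,m,3s^2,s^3)\ge s^m\left(\Phi(s^2,m)-s^{2m-1}\right).$$

*Proof.* Let $h$ be as in (9). Let $g$ be a second monic polynomial of degree $2m$, whose $2m$ free coefficients all belong to the leader. The *type* of $j\in[s^2]$ is its residue $\tau(j)\in\{0,\dots,s-1\}$ modulo $s$. For $i\in[s]$ put $\beta(j,i)=s\,\tau(j)+i\in[s^2]$.

The follower minimizes $y_m$ subject to
$$h(\theta_j)+g(\beta(j,i))\ge0\qquad(j\in[s^2],\ i\in[s]).$$
The leader minimizes $\langle h\rangle+\varepsilon\langle g\rangle$ subject to
$$h(\theta_j+\tfrac12)\ge0,\qquad g(j)\ge0,\qquad g(j+\tfrac12)\ge0\qquad(j\in[s^2]).$$

Let $L\subset[s^2]$ be an alternating $m$-set whose elements have distinct types. Choose any $i_j\in[s]$ for each $j\in L$. Put
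$$\beta_j=\beta(j,i_j),\qquad E=\{\theta_j\mid j\in L\},\qquad T=\{\beta_j\mid j\in L\}.$$
Then $|T|=m$. Consider the point $(h,g)=(h_E,h_T)$, which satisfies all constraints.

The lower level constraint $(j,i)$ is active exactly when $j\in L$ and $\beta(j,i)\in T$. Since the types are distinct, this means $j\in L$ and $i=i_j$. These $m$ rows form a positive basis by Lemma 5.

The active upper level constraints have the slacks $h(\theta_j+\frac12)$, $g(\beta_j+\frac12)$ and $g(\beta_j)$, for $j\in L$. The $4m$ active slacks determine first $g$ and then $h$. So the active matrix is regular.

Apply (8) to both polynomials, and write $h(\theta_j)$ as the active lower level slack minus $g(\beta_j)$. The multipliers of the three upper level slacks are then
$$\frac1{h_E'(\theta_j+\frac12)},\qquad\frac{\varepsilon}{h_T'(\beta_j+\frac12)},\qquad-\frac1{h_E'(\theta_j)}+\frac{\varepsilon}{h_T'(\beta_j)}.$$
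By (7) they are positive for small $\varepsilon>0$, simultaneously for the finitely many choices. So the point is simple.

Different choices of $L$ and $(i_j)$ give different points, and each admissible $L$ gives $s^m$ of them. For $m\ge2$, at most $s\binom s2s^{2(m-2)}\le s^{2m-1}$ of the $m$-subsets of $[s^2]$ contain two elements of equal type. For $m=1$ there are no such subsets. The bound follows from Lemma 5. □

**Theorem 3.** *Fix $n$ and $m$, and put $r=\min\{m,\lfloor N/2\rfloor\}$. As $k\to\infty$, the following hold uniformly in $k_1\ge0$, and in particular for $k_1=0$.*

(a) *If $n>m$ or $n+m$ is odd, then $q^*(n,m,k_1,k)=\Theta(k^r)$.*

(b) *If $n\le m$ and $n+m$ is even, then $q^*(n,m,k_1,k)$ is $\Omega(k^{r-1})$ and $O(k^r)$.*

(c) *If $n\ge3m+1$, then*
$$q^*(n,m,k_1,k)=\left(1+O(k^{-1/3})\right)\frac{k^m}{2^{m-1}m!}.$$

*Proof.* The upper bounds follow from Theorem 2 and (12). By Lemma 3(c), it suffices to prove the lower bounds for $k_1=0$.

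(a), (b) Put $r_0=\min\{m,\lfloor(N-1)/2\rfloor\}$. This equals $r$ in case (a) and $r-1$ in case (b). Let $k'=\lfloor(k-n-1)/2\rfloor$. By (11),
$$\sigma(n-1,m,k'+n,k')=\Omega(k^{r_0})\quad\text{if }n\ge2,$$
$$\sigma(1,m-1,k'+1,k')=\Omega(k^{r_0})\quad\text{if }n=1,\ m\ge2.$$
Since $2k'+n+1\le k$, Lemma 8 gives $q^*(n,m,0,k)=\Omega(k^{r_0})$ in both situations.

For $n=m=1$ we have $r_0=0$. If both players minimize $y$ and the lower level constraints are $y\ge\pm x$, then the origin is a stable point.

(c) Add $n-1-3m$ leader variables to the problem of Lemma 9 by Lemma 7(a). Then apply the second inequality of Lemma 8. With (12) this gives
$$q^*(n,m,0,\,s^3+3s^2+n-3m)\ \ge\ \frac{s^{3m}}{2^{m-1}m!}-O(s^{3m-1}).$$
Take the largest $s$ with $s^3+3s^2+n-3m\le k$. Then $s=k^{1/3}-O(1)$, and the claim follows. □

*Remark 3.* We do not determine the order in case (b) when $k_1=0$. The restriction in (a) cannot simply be dropped. For $n=m=1$ and $k_1=0$, a non-empty generic feasible set is the graph of a convex or concave function on an interval, because the follower's optimal value is convex in $x$. The leader's objective is then convex or concave in $x$, so $q\le2$. In contrast, $q^*(1,1,k,k)=k$ for $k\ge 2$ by Theorem 2(b). The exact values of $q^*$ and $l^*$ for $n<\min\{m,k-m\}$ are also not determined here.
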